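\documentclass{llncs}
\usepackage{amsmath}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof for Data Placement on Networks With a Fixed Number of Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Angel, Bampis, Pollatos and Zissimopoulos on data placement
and page placement with a fixed number of clients and arbitrary distances. For a feasible instance
with $N$ objects, they state that a solution of cost at most the optimum can be found in time
polynomial in $N$ and $1/\varepsilon$, provided that each cache may be overfilled by $\varepsilon$
times the largest object length. No overfilling is needed when all lengths are equal. Using the
classical technique of trimming the state space, we obtain the same guarantees and running times from
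one exchange argument, without rounding the instance. Page placement needs no dynamic program of its
own, since it reduces to a constant number of data placement instances.
\end{abstract}

\section{Introduction}
When the machines of a network keep copies of the same files, a request can be answered by a nearby
copy. Storage is limited, so the machines must agree on who keeps what. The \emph{data placement}
problem (DP)~\cite{BR01} asks for a choice of copies that fits in the caches and minimizes the cost
of installing and accessing them. In the \emph{page placement} problem (PP)~\cite{MMP01}, each cache
may moreover serve only a prescribed number of other clients.

Angel, Bampis, Pollatos and Zissimopoulos~\cite{ABPZ10} studied both problems for $N$ objects, a fixed
number $M$ of clients and arbitrary distances. For objects of equal length they find an optimum in time
$O(N^{M+1})$. For arbitrary lengths and $0<\varepsilon\le1$ they find, on every feasible instance and
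in time $O(N^{2M+1}\varepsilon^{-M})$, a solution that costs at most the optimum and exceeds each
capacity by at most $\varepsilon l_{\max}$. Here $l_{\max}$ is the largest length.

\vspace{8pt}

\noindent\textbf{Our contributions.} We reprove all four theorems of~\cite{ABPZ10} with these running
times. Our algorithm adds the objects one at a time and, among partial placements whose cache loads
lie in the same cell of a grid, keeps a cheapest one. To analyze it, we take an optimal placement and
overwrite its prefixes in turn by the ones that were kept. Each of the $N$ exchanges leaves the cost
no larger and moves each load by less than the width of a cell. This is the entire correctness
argument for DP.

Table~\ref{tab} lists what is saved. The proof in~\cite{ABPZ10} solves integer instances by a
recurrence, builds a second instance with rounded lengths and capacities, and transfers solutions
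between the two instances in both directions. We work with the true loads throughout. There is thus
no second instance and nothing to transfer, and the algorithm enforces the bound on the overflow just
by testing it. For PP, the proof in~\cite{ABPZ10} needs a further recurrence that records which
clients have already used which caches, and its non-uniform case is only indicated. We fix the
permitted client--cache links in advance, after which PP \emph{is} non-metric DP. Neither the theorems
nor the trimming technique are new; our contribution is the shorter derivation.

\begin{table}[t]
\begin{center}
\footnotesize
\begin{tabular}{|p{2.3cm}||p{5.3cm}|p{3.7cm}|}
\hline
 & \textbf{Proof in~\cite{ABPZ10}} & \textbf{Proof given here}\\
\hline
DP, uniform & recurrence on residual capacities; truncation of the capacities
 & exchange of prefixes (Lemma~\ref{lem:trim})\\
\hline
DP, non-uniform & in addition, a rounded instance and two transfer lemmas
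 & the same lemma, with a finer grid\\
\hline
PP, both cases & second recurrence, with load vectors, connection patterns and history patterns;
 rounding repeated
 & reduction to DP (Lemma~\ref{lem:links})\\
\hline
\end{tabular}
\end{center}
\caption{\label{tab}Ingredients of the two proofs, for a fixed number of clients.}
\end{table}

\vspace{8pt}

\noindent\textbf{Related work.} For metric distances, unit lengths and any number of clients, Baev and
Rajaraman~\cite{BR01} gave a $20.5$-approximation for DP. Later improvements include the ratio $10$
of~\cite{BRS08} and the ratio $1+2e$ of a recent preprint~\cite{E26}. For metric PP, approximations
that violate the capacities appear in~\cite{MMP01,GM02}. In a related model with few caches, Ganian,
Mc Inerney and Tsigkari~\cite{GMT25} use a recurrence on residual capacities, and Pint\'er and
Stangl~\cite{PS26} prove fixed-parameter tractability for unit lengths by $n$-fold integer
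programming. Khan, Sharma and Sreenivas~\cite[Sect.~2.1--2.2]{KSS21} solve a related assignment
problem with enlarged capacities. Like~\cite{ABPZ10}, they use a recurrence, a rounded instance and
two transfer lemmas.

Discarding states of a dynamic program that are close to a retained state is an idea of Ibarra and
Kim~\cite{IK75}. Woeginger~\cite{W00} developed it into a general method, \emph{trimming the state
space}, as an alternative to rounding the input. The closest precedents for our use of it come from
scheduling on a fixed number of machines. Angel, Bampis and Kononov~\cite{ABK01} obtain makespan
$(1+\varepsilon)T$ at no more than the optimal cost for makespan $T$, and Angel, Morais and
Regnault~\cite{AMR22} apply trimming in the presence of memory constraints. Lemma~\ref{lem:trim} is an
instance of this known method, and the formulation by configurations is that of~\cite{ABPZ10}. Our
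proofs of the four theorems invoke no external result.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:dp} proves the two theorems on DP, and
Section~\ref{sec:pp} deduces the two on PP.

\section{Problem definition}\label{sec:def}
There are clients $1,\dots,M$ and objects $1,\dots,N$. Object $o$ has length $l_o>0$. Client $j$ has a
cache of capacity $C_j$ and requests a set $R_j$ of objects, with demand $w_{jo}>0$ for each
$o\in R_j$. Storing $o$ at $j$ costs $f_j^o$, and $d_{ij}$ is the distance at which client $j$ reads
from cache $i$. All data are nonnegative rationals, except that we also allow $d_{ij}=\infty$. Neither
symmetry nor the triangle inequality is assumed.

A \emph{configuration} is a nonempty set $c$ of clients. Storing $o$ at exactly the clients of $c$
costs
\begin{equation}\label{eq:cost}
\cost_{oc}=\sum_{j\in c}f_j^o+\sum_{j\notin c:\ o\in R_j}w_{jo}\,l_o\,\min_{i\in c}d_{ij}.
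\end{equation}
A \emph{partial placement} is a sequence $x=(c_1,\dots,c_t)$ of configurations, one for each of the
first $t$ objects. It is a \emph{placement} if $t=N$. Its cost and its load on cache $j$ are
\[
\cost(x)=\sum_{o\le t}\cost_{oc_o},\qquad \load_j(x)=\sum_{o\le t:\ j\in c_o}l_o .
\]
For $\beta\ge0$, a placement $x$ is \emph{$\beta$-feasible} if its cost is finite and
$\load_j(x)\le C_j+\beta$ for all $j$. The instance is \emph{feasible} if it has a $0$-feasible
placement, and then $\OPT$ denotes the least cost of one.

An algorithm \emph{solves the problem with blow-up $\beta$} if on every feasible instance it returns a
$\beta$-feasible placement of cost at most $\OPT$, and on every other instance it returns a
$\beta$-feasible placement or reports failure. This is the sense in which the solutions
of~\cite{ABPZ10} are optimal. Blow-up $0$ means an exact solution.

Running times count arithmetic operations, and their implied constants depend only on $M$. All
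numbers that arise have polynomial bit length.

\section{A fixed number of clients}\label{sec:dp}
Given a width $\alpha>0$, the \emph{cell} of a partial placement $x$ is the vector
\[
\bigl(\lfloor\load_1(x)/\alpha\rfloor,\dots,\lfloor\load_M(x)/\alpha\rfloor\bigr).
\]
Algorithm~\ref{alg} serves for both uniform and non-uniform lengths.

\begin{algorithm}[ht]
$S_0\gets\{\mbox{the empty sequence}\}$\;
\For{$t\gets1$ \KwTo $N$}{
  form the \emph{candidates} $(y,c)$, for all $y\in S_{t-1}$ and all configurations $c$\;
  $S_t\gets$ one cheapest candidate from each cell that contains a candidate\;
}
return a cheapest $\beta$-feasible member of $S_N$, or fail if there is none\;
\caption{\textsc{Trim}$(\alpha,\beta)$}\label{alg}
\end{algorithm}

Every load lies in $[0,Nl_{\max}]$, so there are at most $(1+Nl_{\max}/\alpha)^M$ cells. We hold $S_t$
in an array indexed by the cells. A member is stored as its cost, its loads, its last configuration
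and a pointer into $S_{t-1}$. It gives rise to fewer than $2^M$ candidates, each processed in constant
time. The running time is therefore
\begin{equation}\label{eq:time}
O\bigl(N\,(1+Nl_{\max}/\alpha)^M\bigr).
\end{equation}

\begin{lemma}\label{lem:trim}
For every placement $x$ there is a $z\in S_N$ with $\cost(z)\le\cost(x)$ and
$\load_j(z)\le\load_j(x)+N\alpha$ for all $j$. If all lengths equal $\alpha$, then $z$ can be chosen
to have the same loads as $x$.
\end{lemma}
\begin{proof}
We modify $x$ in $N$ steps, so that after step $t$ its first $t$ entries form a member of $S_t$. For
$t=0$ this holds already. Before step $t$, the first $t-1$ entries form a member of $S_{t-1}$, so the
first $t$ entries form a candidate of round $t$. Overwrite them by the candidate that was kept in
their cell, and leave the other entries alone. Cost and loads are sums over the objects, so the cost
does not increase and each load changes by less than $\alpha$ in absolute value. If all lengths equal
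$\alpha$, this change is an integer multiple of $\alpha$, hence zero. Let $z$ be the placement
obtained after step $N$.\qed
\end{proof}

\subsection{Objects of uniform length}

\begin{theorem}\label{thm:unit}
For fixed $M$, arbitrary distances and objects of equal length, DP can be solved exactly in time
$O(N^{M+1})$.
\end{theorem}
\begin{proof}
Run \textsc{Trim}$(l_{\max},0)$. Any output is $0$-feasible. If the instance is feasible,
Lemma~\ref{lem:trim} applied to an optimal placement gives a $0$-feasible member of $S_N$ of cost at
most $\OPT$. By~(\ref{eq:time}) the time is $O(N(1+N)^M)$.\qed
\end{proof}

\subsection{Objects of non-uniform length}

\begin{theorem}\label{thm:main}
For fixed $M$, arbitrary distances and lengths, and $0<\varepsilon\le1$, DP can be solved with blow-up
$\varepsilon l_{\max}$ in time $O(N^{2M+1}\varepsilon^{-M})$.
\end{theorem}
\begin{proof}
Put $\beta=\varepsilon l_{\max}$ and run \textsc{Trim}$(\beta/N,\beta)$. Any output is
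$\beta$-feasible. If the instance is feasible, Lemma~\ref{lem:trim} applied to an optimal placement
gives a $\beta$-feasible member of $S_N$ of cost at most $\OPT$. By~(\ref{eq:time}) the time is
$O(N(1+N^2/\varepsilon)^M)$.\qed
\end{proof}

An example in~\cite{ABPZ10} shows that the algorithm given there can use asymptotically all of its
blow-up. The bound is tight for our algorithm too. Take two clients at distance $1$ that request every
object, with no installation costs, $C_1=\sum_o l_o$ and $C_2=C_1-\varepsilon l_{\max}$. The instance
is feasible, as client $1$ can store everything. The only placement of cost $0$ stores every object at
both clients. It lies in $S_N$ by Lemma~\ref{lem:trim}, it exceeds $C_2$ by exactly
$\varepsilon l_{\max}$, and so it is returned. Moreover, no polynomial algorithm achieves blow-up $0$
for arbitrary lengths unless $\mathbf{P}=\mathbf{NP}$ (cf.~\cite{BR01}). Indeed, with two caches of
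capacity $\frac12\sum_o l_o$ and finite distances, deciding feasibility is the \textsc{Partition}
problem.

\section{Page placement}\label{sec:pp}
A \emph{link} is an ordered pair $(i,j)$ of distinct clients, read as ``cache $i$ serves client $j$''.
An instance of PP is an instance of DP together with bounds $k_1,\dots,k_M$. Call a set of links
\emph{admissible} if, for each $i$, at most $k_i$ of its links have first entry $i$.

A solution consists of a placement $(c_1,\dots,c_N)$ and, whenever $o\in R_j$ and $j\notin c_o$, a
cache $i\in c_o$ that serves this request. The request then uses the link $(i,j)$, and $d_{ij}$
replaces the corresponding minimum in~(\ref{eq:cost}). The set of all links used must be admissible.
Thus, as in~\cite{ABPZ10}, a client counts once against $k_i$ however many objects it reads from $i$,
and local reads do not count. Feasibility, $\OPT$ and blow-up are defined as before, with solutions in
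place of placements. In particular, the bounds $k_i$ are never relaxed.

\begin{lemma}\label{lem:links}
PP can be solved with blow-up $\beta$ by at most $2^{M(M-1)}$ calls to an algorithm that solves DP
with blow-up $\beta$, and $O(N)$ further operations. The calls differ from the given instance only in
the distances and in dropping the bounds $k_i$.
\end{lemma}
\begin{proof}
For each admissible set $G$, call the algorithm on the DP instance $I_G$ obtained by setting
$d_{ij}=\infty$ for all links $(i,j)\notin G$. If it returns a placement, serve each non-local request
from a copy that is nearest in $I_G$. The cost in $I_G$ is finite, so only links of $G$ are used. A
subset of an admissible set is admissible, so we obtain a $\beta$-feasible PP solution of the same
cost. Return the cheapest solution so obtained, or fail if there is none.

Suppose that the PP instance is feasible, and let $G$ be the set of links used by an optimal solution.
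These links keep their distances in $I_G$. Hence the placement of that solution is $0$-feasible for
$I_G$ and costs at most $\OPT$ there. The call on $I_G$ therefore returns a placement of cost at most
$\OPT$.\qed
\end{proof}

\noindent As $M$ is fixed, Lemma~\ref{lem:links} turns Theorems~\ref{thm:unit} and~\ref{thm:main} into
the following two statements.

\begin{theorem}
For fixed $M$, arbitrary distances and objects of equal length, PP can be solved exactly in time
$O(N^{M+1})$.
\end{theorem}

\begin{theorem}
For fixed $M$, arbitrary distances and lengths, and $0<\varepsilon\le1$, PP can be solved with blow-up
$\varepsilon l_{\max}$, and with every bound $k_i$ respected, in time $O(N^{2M+1}\varepsilon^{-M})$.
\end{theorem}

\section{Concluding Remarks}
The four theorems rest on one exchange of prefixes and one enumeration of link sets. The exchange does
not use the form of~(\ref{eq:cost}). Theorems~\ref{thm:unit} and~\ref{thm:main} therefore hold for any
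given table of values $\cost_{oc}$, with $\infty$ marking a forbidden configuration.

This covers variants mentioned in~\cite{ABPZ10}. To limit the number of copies of an object, or to let
clients store only objects that they request, one forbids the offending configurations. To require
that the copies of each object be connected within the network of $M$ clients, one adds to
$\cost_{oc}$ the cost of a cheapest connecting tree, found by enumeration in constant time. In each
case, for fixed $M$, the solution is exact for equal lengths and has blow-up $\varepsilon l_{\max}$
for arbitrary lengths.

\end{document}
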